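\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\A}{\mathcal A}
\newcommand{\nats}{\mathbb N}
\newcommand{\underapprox}{\subseteq_n}

\begin{document}

\title{One Counter for Lasso-precise Approximations\\
of Deterministic Parity Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{One Counter for Lasso-precise Approximations}
\institute{}
\maketitle

\begin{abstract}
The number of colors of a deterministic parity automaton cannot always be
lowered without changing its language. Dimitrova, Finkbeiner and Torfah
showed that it can be lowered at polynomial cost if the language is allowed
to shrink, subject to keeping all of its words that have a lasso of a given
length~$n$.

We give a simpler proof of this theorem. A single counter with a single
update rule replaces the two phases, the timer and the color register of the
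original construction. For a deterministic automaton with $k$ states and $m$
colors, and for $n\ge1$ and $0<m'<m$, the approximation has at most $m'$
colors and at most $k(nk(m-m'+2)+1)$ states, which is within the original
bound. We also give a short proof of the companion theorem on deterministic
safety approximations of arbitrary properties over a finite alphabet
$\Sigma$, with $4n^2|\Sigma|^n$ states in place of
$O(|\Sigma|^n2^{n\log n})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Algorithms for reactive synthesis often take their specification in the form
of a deterministic parity automaton, and their cost depends strongly on its
number of colors. Some colors are unavoidable. The properties ``eventually
always $p$'' and ``infinitely often $p$'' each need two, and combinations of
such properties can need arbitrarily many. Both examples become safety
properties, however, once we impose a deadline: $p$ must hold from a fixed
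time on, or $p$ must recur within a fixed time.

Dimitrova, Finkbeiner and Torfah~\cite{DFT} measure the quality of such a
strengthening by the lassos that it retains. An underapproximation is
\emph{$n$-lasso-precise} if it keeps every word $u\cdot v^\omega$ of the
original language with $|u\cdot v|\le n$. Their main result on acceptance
conditions~\cite[Theorem~6]{DFT} says that, for $0<m'<m$, a deterministic
parity automaton with state set $Q$ and $m$ colors has a deterministic
$n$-lasso-precise underapproximation with $m'$ colors and
\begin{equation}\label{eq:original}
  (n|Q|+1)\cdot|Q|\cdot(m-m'+2)
\end{equation}
states. The automaton they construct first waits for the run to enter its
loop. It then stores the highest of the eliminated colors that it sees and
times its recurrences, with a separate mode for the case that no such color
appears.

In this paper we prove the theorem, for the same range of parameters and
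within the bound~\eqref{eq:original}, without any of these distinctions. We
attach to the run one number, its \emph{level}. The level starts above all
colors, sinks slowly, and is pushed up to the current color whenever it would
fall below it. An odd color is permitted only if it lies strictly below the
level. This one rule imposes both kinds of deadline, for all eliminated
colors at once, and each half of its correctness takes a few lines.

The other general construction of~\cite{DFT} approximates an arbitrary
property over a finite alphabet $\Sigma$ by a deterministic safety automaton
with $O(|\Sigma|^n2^{n\log n})$ states~\cite[Theorem~1]{DFT}. We observe that
a prefix tree gives a shorter proof and the bound $4n^2|\Sigma|^n$.

\bigskip
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:approx} contains
the two proofs, which are independent of each other and rely on no cited
result. Section~\ref{sec:discussion} compares them with the original ones.

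\paragraph{\bf Related Work.}
The closest work is~\cite{DFT}, which contains the only earlier proof of the
color reduction theorem that we know of. We take from it the definitions and
the idea of using $n|Q|$, a bound on the size of a run on a lasso, as a
deadline.

Counters are a familiar way to turn parity conditions into safety conditions.
Bernet, Janin and Walukiewicz~\cite{BJW} use one counter for each odd color,
which gives a number of states exponential in the number of colors. The
window parity objectives of Bruy\`ere, Hautem and Randour~\cite{BHR}
underapproximate parity, and are monitored by storing the dominant color of
the current window together with the length of that window. Our argument for
language inclusion is a ranking argument in the spirit of progress
measures~\cite{Jur}, and the update of the level imitates a peak meter in
signal processing.

Prefix trees that separate finitely many ultimately periodic words are
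standard in automata learning; see the default acceptor of Angluin and
Fisman~\cite{AF}. The bound on the depth of our tree is a weak form of the
periodicity lemma of Fine and Wilf~\cite{FW}. For the second theorem we thus
only apply known tools.

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Properties and Lassos.}
Fix a finite nonempty alphabet $\Sigma$. A \emph{linear-time property} is any
set $\varphi\subseteq\Sigma^\omega$. The letters of a word $\sigma$ are
$\sigma(1),\sigma(2),\dots$. We say that $\sigma$ \emph{has a lasso of length
$n$} if $\sigma=u\cdot v^\omega$ with $v$ nonempty and $|u\cdot v|=n$, and we
write $L_n(\varphi)$ for the set of such words in $\varphi$. Shorter lassos
are included, since a loop can be unrolled one letter at a time. We assume
$n\ge1$ throughout; for $n=0$ there are no lassos to preserve.

\paragraph*{Parity Automata.}
A \emph{deterministic parity automaton} (DPA) $\A=(Q,q_0,\delta,\mu)$
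consists of a finite set of states $Q$, an initial state $q_0$, a partial
transition function $\delta:Q\times\Sigma\to Q$ and a coloring
$\mu:Q\to\nats$. Its \emph{run} on $\sigma$ is the sequence $q_0q_1q_2\dots$
with $q_i=\delta(q_{i-1},\sigma(i))$, provided that all these transitions are
defined. The run is \emph{accepting} if $\limsup_i\mu(q_i)$, the highest
color seen infinitely often, is even. The language $L(\A)$ consists of the
words that have an accepting run. The number of colors of $\A$ is $|\mu(Q)|$.
If all states have color $0$, then $\A$ is a \emph{safety automaton}, and it
accepts exactly the words on which it has a run.

\section{Lasso-precise Approximations}\label{sec:approx}

We first recall the notion of approximation, together with the one fact about
runs that we need.

\subsection{Approximations and Runs on Lassos}

\begin{definition}[Lasso-precise Underapproximation~\cite{DFT}]
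For properties $\varphi$ and $\varphi'$, we write
$\varphi'\underapprox\varphi$ if
$L_n(\varphi)\subseteq\varphi'\subseteq\varphi$. Equivalently,
$\varphi'\subseteq\varphi$ and $L_n(\varphi')=L_n(\varphi)$.
\end{definition}

\begin{lemma}\label{lem:period}
Let $q_0q_1\dots$ be the run of a DPA with state set $Q$ on a word with a
lasso of length $n$. There are $s\ge0$ and $p\ge1$ with $s+p\le n|Q|$ such
that $q_{i+p}=q_i$ for all $i\ge s$.
\end{lemma}
\begin{proof}
Pair each $q_i$ with the position in $u\cdot v$ of the letter to be read
next. Each pair determines the following one, and there are only $n|Q|$
possible pairs. Choose indices $s<s+p\le n|Q|$ at which the pairs are
equal.\qed
\end{proof}

\subsection{Lasso-precise Approximations with Fewer Colors}

\begin{theorem}[Color reduction]\label{thm:main}
Let $\A=(Q,q_0,\delta,\mu)$ be a DPA with $m$ colors, let $n\ge1$, and let
$0<m'<m$. Then $L(\A')\underapprox L(\A)$ holds for some DPA $\A'$ with at
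most $m'$ colors and at most
\[
  |Q|\cdot\bigl(n|Q|\,(m-m'+2)+1\bigr)
\]
states. This number is smaller than~\eqref{eq:original}.
\end{theorem}

\paragraph*{Idea \& Construction.}
We cut the colors off at an even number $d$, and let the level guard the odd
colors above $d$. The level needs $N=n|Q|$ steps to sink by one. This is slow
enough that, on an accepted lasso, the highest color of the loop returns
before the level has reached the odd color beneath it.

As in~\cite{DFT}, let the colors lie in $\{0,\dots,m-1\}$; other numberings
are treated at the end of the proof. Let $d$ be the largest even number
smaller than $m'$, and let
$X=\{d,\,d+\frac1N,\,d+\frac2N,\,\dots,\,m\}$ be the set of \emph{levels}.
Define $\A'=(Q',(q_0,m),\delta',\mu')$ by
\begin{align*}
  Q' &= \{(q,x)\in Q\times X \mid \mu(q)\text{ is even or }x>\mu(q)\},\\
  \delta'((q,x),\alpha) &=
     \bigl(q',\ \max\{x-\tfrac1N,\ \mu(q'),\ d\}\bigr)
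     \qquad\text{where } q'=\delta(q,\alpha),\\
  \mu'(q,x) &= \min\{\mu(q),d\}.
\end{align*}
A transition is undefined if $q'$ is undefined or its target is not in $Q'$.

\begin{proof}
\emph{Size.}
The colors of $\A'$ lie in $\{0,\dots,d\}\subseteq\{0,\dots,m'-1\}$. There
are $N(m-d)+1$ levels, and $d\ge m'-2$. This gives the bound on the states.

\smallskip\noindent
\emph{Inclusion.}
Let $(q_0,x_0)(q_1,x_1)\dots$ be an accepting run of $\A'$. Then
$q_0q_1\dots$ is the run of $\A$ on the same word. Suppose that
$h=\limsup_i\mu(q_i)$ is odd. Since $\limsup_i\mu'(q_i,x_i)=\min\{h,d\}$ is
even, we have $d<h$. For all large $i$ we also have $\mu(q_i)\le h$, and
therefore
\[
  x_i\le\max\{x_{i-1}-\tfrac1N,\ h\}.
\]
Hence $x_i\le h$ from some point on. At the next occurrence of the odd color
$h$, the pair $(q_i,x_i)$ is not in $Q'$, a contradiction. So $h$ is even and
$\A$ accepts.

\smallskip\noindent
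\emph{Precision.}
Let $q_0q_1\dots$ be an accepting run of $\A$ on a word with a lasso of
length $n$, so that $h=\limsup_i\mu(q_i)$ is even. Put $x_0=m$ and
$x_i=\max\{x_{i-1}-\frac1N,\mu(q_i),d\}$. We check that $x_i>\mu(q_i)$
whenever $\mu(q_i)$ is odd. If $i<N$, then
\[
  x_i\ \ge\ m-\tfrac iN\ >\ m-1\ \ge\ \mu(q_i).
\]
If $i\ge N$, take $s$ and $p$ from Lemma~\ref{lem:period}. As $i-p\ge s$, the
states $q_{i-p+1},\dots,q_i$ form a full period of the run, so their highest
color is $h$. Let $q_j$ be one of them with color $h$. Then $x_j\ge h$ and
$i-j<p\le N$, and the odd color $\mu(q_i)$ is smaller than the even color
$h$. Thus
\[
  x_i\ \ge\ x_j-\tfrac{i-j}N\ >\ h-1\ \ge\ \mu(q_i).
\]
All pairs $(q_i,x_i)$ therefore lie in $Q'$ and form a run of $\A'$. This run
is accepting, because $\min\{h,d\}$ is even.

\smallskip\noindent
\emph{Other numberings.}
If the $m$ colors are arbitrary natural numbers, renumber them in increasing
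order. Start at $0$ or $1$ according to the parity of the lowest color, and
add one whenever the parity changes. This map is monotone and preserves
parity, so it preserves the language. If it starts at $0$, we are in the case
above. Otherwise the colors lie in $\{1,\dots,m\}$, and we use the
construction with $m+1$ and $m'+1$ in place of $m$ and $m'$. The state bound
is unchanged, and the values of $\mu'$ either lie in $\{1,\dots,m'\}$ or, if
$d=0$, are all~$0$.\qed
\end{proof}

For $m'=1$ we have $d=0$, and $\A'$ is a safety automaton. The two deadlines
from the introduction can be seen in this case. With the colors $\{0,1\}$,
the level reaches $1$ after $N$ steps and never exceeds it again, so color
$1$ is forbidden from then on. With the colors $\{1,2\}$, each visit to color
$2$ after the first $N$ steps sets the level to $2$, and so allows $N-1$
further steps of color~$1$.

The odd colors below $d$ are subject to no deadline, since the level is
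always at least $d$. The case $i<N$ of the proof then shows that $\A'$ keeps
every word of $L(\A)$, ultimately periodic or not, whose run avoids the odd
colors above $d$ from position $N$ on. For $d\ge2$, the approximation can
therefore retain liveness requirements of $\A$.

\subsection{The Size of Lasso-precise Safety Automata}

We now turn to properties that need not be given by an automaton.

\begin{theorem}[Safety automata for arbitrary properties]\label{thm:safety}
Let $\varphi$ be a property over a finite alphabet $\Sigma$, and let
$n\ge1$. Some deterministic safety automaton $\A$ with at most
$4n^2|\Sigma|^n$ states satisfies $L(\A)=L_n(\varphi)$, and hence
$L(\A)\underapprox\varphi$.
\end{theorem}

\begin{proof}
Let $L=L_n(\varphi)$. A lasso is determined by $u\cdot v$ and $|u|$, so
$|L|\le n|\Sigma|^n$. If $L$ is empty, one state without transitions
suffices. Assume that it is not.

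A word of $L$ is determined by its first $3n$ letters. To see this, let
$\sigma,\tau\in L$ have loops of lengths $p,r\le n$, and suppose that they
first differ at a position $i>3n$. Both words are periodic beyond position
$n$, and $i-p-r>n$. Using periodicity and the minimality of $i$ in turn, we
obtain the contradiction
\begin{align*}
  \sigma(i)&=\sigma(i-p)=\tau(i-p)=\tau(i-p-r)\\
           &=\sigma(i-p-r)=\sigma(i-r)=\tau(i-r)=\tau(i).
\end{align*}

Take as states the prefixes of length at most $3n$ of the words in $L$. The
empty word is initial, and the letter $\alpha$ leads from $w$ to
$w\cdot\alpha$ whenever both are states. Each leaf $w$ of this tree is a
prefix of exactly one word of $L$, which has the form $w\cdot z^\omega$ with
$1\le|z|\le n$. Attach at $w$ a cycle that reads $z$, using $|z|-1$ new
states. The result is deterministic, and its infinite runs spell exactly the
words of $L$. It has at most $1+|L|(4n-1)\le4n^2|\Sigma|^n$ states.\qed
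\end{proof}

Since $n^2\le n^n=2^{n\log n}$, this implies~\cite[Theorem~1]{DFT}. In the
worst case the new bound is optimal up to the factor $4n^2$: a parity
automaton for an $n$-lasso-precise underapproximation of
$\{w^\omega\mid w\in\Sigma^n\}$ needs at least $|\Sigma|^n$
states~\cite[Theorem~2]{DFT}.

\section{Discussion}\label{sec:discussion}

The following table compares the two constructions for color reduction.

\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
 & \cite[Theorem~6]{DFT} & Theorem~\ref{thm:main}\\
\midrule
Added memory & phase, timer, stored color & one level\\
Transitions  & four cases, seven clauses  & one maximum\\
Coloring     & four cases                 & one minimum\\
\bottomrule
\end{tabular}
\end{center}

A level holds about as much information as a color together with a timer,
which is why the state bounds are close. The simplification comes from what
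happens when time runs out. In~\cite{DFT} the stored color can only grow, and
the automaton rejects if that color fails to recur. A high color in the stem
of a lasso must therefore never be stored, which calls for the waiting phase.
Runs on which no color is stored need their own treatment as well.

The level, by contrast, forgets a color that fails to recur and sinks on to
the next one. A high color in the stem then does no harm. The waiting phase
reduces to the choice of the initial value $m$, and the treatment of the low
colors reduces to the floor $d$. The proof never has to identify which color
is being tracked. It uses only that the level eventually descends to an odd
dominant color, and that it descends slowly.

Theorem~\ref{thm:safety} removes bookkeeping of a different kind. The
construction in~\cite{DFT} follows all $n$ possible loop starts with $n$
pointers, and counting their values produces the factor $2^{n\log n}$. After
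$3n$ letters at most one candidate word is left, so no pointers are needed.

\begin{thebibliography}{9}

\bibitem{AF}
D.~Angluin and D.~Fisman.
Constructing concise characteristic samples for acceptors of omega regular
languages.
\emph{Logical Methods in Computer Science}, 20(4):10:1--10:59, 2024.

\bibitem{BJW}
J.~Bernet, D.~Janin, and I.~Walukiewicz.
Permissive strategies: from parity games to safety games.
\emph{RAIRO Theoretical Informatics and Applications}, 36(3):261--275, 2002.

\bibitem{BHR}
V.~Bruy\`ere, Q.~Hautem, and M.~Randour.
Window parity games: an alternative approach toward parity games with time
bounds.
In \emph{GandALF}, 2016. arXiv:1606.01831.

\bibitem{DFT}
R.~Dimitrova, B.~Finkbeiner, and H.~Torfah.
Approximate automata for omega-regular languages.
In \emph{ATVA}, LNCS 11781, pages 334--349. Springer, 2019.
arXiv:2012.14590.

\bibitem{FW}
N.~J. Fine and H.~S. Wilf.
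Uniqueness theorems for periodic functions.
\emph{Proceedings of the American Mathematical Society}, 16:109--114, 1965.

\bibitem{Jur}
M.~Jurdzi\'nski.
Small progress measures for solving parity games.
In \emph{STACS}, LNCS 1770, pages 290--301. Springer, 2000.

\end{thebibliography}

\end{document}
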